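\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\B{\mathbb B}
\def\F{\mathcal F}
\def\HH{\mathcal H}
\def\ox{\bar x}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof. }}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf UNIQUENESS, GROWTH AND CONSTRUCTIBILITY IN A GENERALIZED FERMAT-TORRICELLI PROBLEM FOR ANY NUMBER OF EUCLIDEAN BALLS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The Fermat-Torricelli point of a triangle is unique and can be drawn with ruler and compass. If the vertices are replaced by three discs, uniqueness may fail. Nam, Hoang and An determined when it does and showed how to locate the solutions. We treat any number of weighted balls in $\R^n$. We characterize uniqueness and prove a sharp quantitative form of it: the objective grows away from the solution set with order exactly $1$, $2$, $3$ or $4$, and a geometric criterion tells which. The generalized Sylvester problem is covered as well. We then show that, for generic balls, a unique solution lying outside $p\ge2$ balls and on $k$ boundary spheres, $1\le k<n$, has algebraic degree $\sum_{i=0}^{n-k}\binom{p-1}{i}2^{p-i}$ and cannot be expressed by radicals. The only exception is Alhazen's mirror problem, of degree four.

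\medskip
\noindent{\bf Key words.} Convex analysis, Fermat-Torricelli problem, Sylvester problem, error bound, algebraic degree, Alhazen's problem.}

\section{Introduction}

Two of the oldest questions of location theory are due to Fermat and to Sylvester. In the first, one minimizes the sum of the distances to some given points. In the second, one minimizes the largest of these distances. Both have been extended by replacing the points with sets; see \cite{mn,nh}.

Nam, Hoang and An \cite{nha} studied the case of Euclidean balls. They characterized uniqueness for the generalized Sylvester problem \cite[Theorem 3.1]{nha}. For the generalized Fermat-Torricelli problem they considered three unweighted discs without a common point. There is more than one solution exactly when a segment joining two centers has a point that is outside these two discs and interior to the third \cite[Theorem 4.1]{nha}. They also gave a procedure for locating the solutions.

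For more sets, a sufficient condition for uniqueness is known: the sets are strictly convex and no line meets all of them \cite[Theorem 3.13]{nh}. Jahn, Kupitz, Martini and Richter \cite{jkmr} ask for characterizations of uniqueness and of the dimension of the solution set, and refer to \cite{nha} for three balls. Hieu and Cuong \cite{hc} describe the solution set through the dual vectors at a known solution. On the quantitative side, quadratic growth is available for noncollinear point targets \cite{web}, and H\"older error bounds follow from semialgebraicity \cite{cen}. The general bounds for conic programs have an exponent that depends on the singularity degree \cite{ls}. A classification of exponents in the spirit of ours was obtained for a different problem, the trust region subproblem, in \cite{jl}.

As for constructions, Bajaj \cite{baj} proved that the problem for points is in general not solvable by radicals, and its algebraic degree is the subject of a question in \cite{nps}. Balls bring a different situation, because the solution may lie on their boundaries. For three discs, the last step of the procedure in \cite{nha} is an instance of Alhazen's mirror problem, which has no ruler and compass solution \cite{elk,neu}.

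This paper improves the results of \cite{nha} in three ways. Theorem \ref{uniq} extends the uniqueness criterion to any number of weighted balls in any dimension. Theorem \ref{growth} makes it quantitative: the order of growth is always $1$, $2$, $3$ or $4$, however many balls there are, and we determine it for every configuration. Theorem \ref{degree} gives the exact degree of a generic solution on the boundary spheres and decides when it can be obtained by square roots or by radicals. Section 2 fixes the models. Section 3 deals with uniqueness and growth, and Section 4 with constructions.

\section{Preliminaries}

Throughout, $n\ge2$, $J=\{1,\ldots,m\}$, and $\Theta_j=\B(b_j;s_j)$ are closed balls in $\R^n$ with radii $s_j\ge0$ and weights $w_j>0$. The centers need not be distinct. With $D(x;Q)$ denoting the distance from $x$ to $Q$, the generalized Fermat-Torricelli problem is
\begin{equation}\label{ft}
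\mbox{minimize }\HH(x):=\sum_{j\in J}w_jD(x;\Theta_j),\quad x\in\R^n.
\end{equation}
The farthest distance from $x$ to $\B(a;r)$ is $\|x-a\|+r$, so farthest distance terms are covered by balls of radius zero.

A \emph{distance sum} is a function $f(x)=\omega_0+\sum_{j\ge1}\omega_j\|x-z_j\|$ with finitely many \emph{foci} $z_j$ and weights $\omega_j>0$ for $j\ge1$. A constant is a distance sum without foci. Given a line $L$, we call $f$ \emph{flat} on $L$ if it is nonconstant and all its foci lie on $L$, and \emph{curved} on $L$ if some focus is off $L$. In the second case $f|_L$ is strictly convex, since the distance to a point off $L$ has positive second derivative along $L$. We call $f$ \emph{balanced} at $u\in L$ if it is flat on $L$, $u$ is not a focus, and the foci on the two sides of $u$ have the same total weight.

It is convenient to work with the more general problem
\begin{equation}\label{gen}
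\mbox{minimize }\F(x):=\max\{f_1(x),\ldots,f_l(x)\},\quad x\in\R^n,
\end{equation}
where the \emph{pieces} $f_i$ are distance sums, not all constant. A piece $f$ is \emph{active} at $x$ if $f(x)=\F(x)$. We write $\F_*$ for the optimal value and $S$ for the solution set. Problem (\ref{ft}) has the pieces
\[
f_T(x):=\sum_{j\in T}w_j(\|x-b_j\|-s_j),\qquad T\subseteq J.
\]
Here $f_T$ is active at $x$ if and only if
\begin{equation}\label{act}
\|x-b_j\|\ge s_j\ \mbox{ for }j\in T,\qquad \|x-b_j\|\le s_j\ \mbox{ for }j\notin T.
\end{equation}
The generalized Sylvester problem seeks the smallest ball that contains given balls $\B(a_i;r_i)$, $i\in I$, and meets every $\Theta_j$. Its pieces are $0$, $\|x-a_i\|+r_i$ and $\|x-b_j\|-s_j$.

From convex analysis \cite{roc} we use the Fermat rule $0\in\partial\F(\ox)$ and the subdifferential rules for sums and maxima. In particular, the directional derivative $\F'(\ox;e)$ is the largest $f'(\ox;e)$ among the active pieces. For a unit vector $u$ and $z\ne0$, factoring $\|z\|^2-\la u,z\ra^2$ gives
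\begin{equation}\label{basic}
\|z\|-\la u,z\ra\ge \frac{D(z;\R u)^2}{2\|z\|}.
\end{equation}
The letters $c,C$ denote positive constants that depend on the configuration and may change from line to line.

Section 4 uses Bertini's theorem, generic smoothness, and three classical facts; see \cite{ful,vdw}.
\begin{itemize}
\item[(F1)] If a section of a rank $d$ bundle $E$ on a smooth projective variety of dimension $d$ has only simple zeros, their number is $\deg c_d(E)$.
\item[(F2)] If specializing a parameter in a polynomial preserves its degree and gives a separable polynomial, the Galois group of the latter embeds in that of the former.
\item[(F3)] A solvable primitive permutation group has prime power degree.
\end{itemize}

\section{Generalized Sylvester and Fermat-Torricelli Problems for Any Number of Balls}

\subsection{Existence and Uniqueness of Optimal Solutions}

We begin with a single piece.

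\begin{lemma}\label{one} Let $f$ be a nonconstant distance sum.\\[1ex]
{\rm(1)} If $f$ is balanced at $u\in L$, then $f$ is constant on $L$ near $u$, and $f(x)-f(u)\ge cD(x;L)^2$ on each bounded set.\\
{\rm(2)} If $f$ is constant on a nondegenerate segment, it is balanced at every relative interior point of the segment that is not a focus.\\
{\rm(3)} If $f$ is nowhere balanced, it has a unique minimizer $\ox$, and $f(x)-f(\ox)\ge c\|x-\ox\|^2$ on each bounded set.
\end{lemma}
\pf At a minimizer $\ox$ there are subgradients $u_j$ of $\|\cdot-z_j\|$ with $\sum\omega_ju_j=0$. Hence
\[
f(x)-f(\ox)=\sum_j\omega_j\big(\|x-z_j\|-\la u_j,x-z_j\ra\big),
\]
and all terms are nonnegative. If $\|u_j\|=1$, then $z_j\in L_j:=\ox+\R u_j$, and by (\ref{basic}) the $j$th term is at least $cD(x;L_j)^2$ on bounded sets.

In (1) we have $\nabla f(u)=0$, so this applies with $\ox=u$ and $L_j=L$. The slope of a flat function along $L$ is the difference of the weights on the two sides. This completes (1). It also gives (2), because a curved function is not constant on a segment.

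In (3), uniqueness follows from (2). If some $\|u_j\|<1$, then $z_j=\ox$ and the $j$th term is at least $c\|x-\ox\|$. If two lines $L_i,L_j$ differ, then $D(x;L_i)^2+D(x;L_j)^2\ge c\|x-\ox\|^2$. Otherwise $f$ is flat on a line $L$ through $\ox$, and $f(x)-f(\ox)\ge cD(x;L)^2$. Let $x'$ be the projection of $x$ on $L$. Since $f|_L$ is piecewise affine with a unique minimizer, $f(x)-f(\ox)\ge f(x')-f(\ox)\ge c\|x'-\ox\|$. The two estimates give (3). \h

\begin{proposition}\label{shape} The solution set $S$ of {\rm(\ref{gen})} is nonempty, compact and convex. It has more than one point if and only if one of the following holds:\\[1ex]
{\rm(a)} At some point, all active pieces are constant.\\
{\rm(b)} Some piece is balanced at a point $u$ of a line $L$ and is active on $L$ near $u$.\\[1ex]
In case {\rm(a)}, $S$ has interior points. In case {\rm(b)}, $S$ is a segment of $L$ containing $u$.
\end{proposition}
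\pf The function $\F$ is convex and coercive, which gives the first claim. Under (a), $\F$ is constant on an open set, and this set lies in $S$ by convexity. Under (b), Lemma \ref{one}(1) shows that $S$ contains the points of $L$ near $u$ and no point off $L$.

Conversely, suppose that $S$ contains a nondegenerate segment and that (a) fails. Then some nonconstant piece equals $\F_*$ at infinitely many points of the segment. Being convex, it equals $\F_*$ on a subsegment, and Lemma \ref{one}(2) gives (b). \h

In the Sylvester problem each piece has at most one focus, so (b) is impossible. Condition (a) says that $I=\emptyset$ and the balls $\Theta_j$ have a common interior point. This recovers \cite[Theorem 3.1]{nha}. For problem (\ref{ft}) we obtain the following.

\begin{theorem}\label{uniq} Problem {\rm(\ref{ft})} has more than one solution if and only if one of the following holds:\\[1ex]
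{\rm(1)} The balls have a common interior point.\\
{\rm(2)} There are a line $L$, a point $u\in L$ and a partition $J=J_-\cup J_0\cup J_+$ such that $u\in{\rm int}\,\Theta_j$ for $j\in J_0$, the balls indexed by $J_-$ and by $J_+$ miss $u$ and have their centers on $L$ on the two respective sides of $u$, and
\[
\sum_{j\in J_-}w_j=\sum_{j\in J_+}w_j>0.
\]
In case {\rm(1)}, $S=\bigcap_{j\in J}\Theta_j$. In case {\rm(2)}, $S=[u_-,u_+]\cap\bigcap_{j\in J_0}\Theta_j$, where $(u_-,u_+)$ is the component of $L\setminus\bigcup_{j\notin J_0}\Theta_j$ that contains $u$.
\end{theorem}
\pf By (\ref{act}), condition (a) is equivalent to (1), and then $S=\{\HH=0\}$. In (b) we may move $u$ slightly along $L$ so that it lies on no boundary sphere. The only active piece at $u$ is then $f_T$ with $T=\{j\mid u\notin\Theta_j\}$. Thus (b) is equivalent to (2), with $T=J_-\cup J_+$.

In that case, $x\in S$ if and only if $x$ minimizes $f_T$ and $f_T$ is active at $x$. The minimizers of $f_T$ form the segment between the foci nearest to $u$ on the two sides. On this segment, (\ref{act}) gives the stated formula. \h

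For three unit weights, (2) forces $|J_-|=|J_0|=|J_+|=1$, which is \cite[Theorem 4.1]{nha}. In general only two lines need to be examined.

\begin{corollary} In case {\rm(2)}, some two balls are disjoint. Take any such pair, and join the center of each of its members to the center of a ball at the largest distance from it. One of these two lines is $L$.
\end{corollary}
\pf The hyperplane through $u$ orthogonal to $L$ strictly separates the balls of $J_-$ from those of $J_+$. The balls of $J_0$ all contain $u$, so any disjoint pair has a member $\Theta_i$ with $i\notin J_0$, say $i\in J_-$. Now $D(b_i;\Theta_j)\le\|b_i-u\|$ for $j\in J_0$, whereas $D(b_i;\Theta_j)>\|b_i-u\|$ for $j\in J_+$. Hence a ball maximizing $D(b_i;\Theta_j)$ has its center in $L\setminus\{b_i\}$. \h

\subsection{The Order of Growth at the Solution Set}

We say that $\F$ has \emph{order} $\alpha$ if
\begin{equation}\label{low}
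\F(x)-\F_*\ge c\,D(x;S)^\alpha\quad\mbox{for all $x$ near }S,
\end{equation}
and $\F(x)-\F_*\le C\,D(x;S)^\alpha$ along some sequence of points $x\notin S$ that approaches $S$.

Fix $\ox\in S$ and a unit vector $e$. Write each piece as $f(x)=\kappa_f\|x-\ox\|+h_f(x)$, where $\kappa_f\ge0$ and $h_f$ is a distance sum with no focus at $\ox$. Let $\nu_f$ be the component of $\nabla h_f(\ox)$ orthogonal to $e$. Let $Z$ be the set of pieces that are active at $\ox$ and satisfy $f'(\ox;e)=0$. Then
\begin{equation}\label{nu}
\nu_f=\kappa_fe+\nabla h_f(\ox)\in\partial f(\ox)\quad\mbox{for }f\in Z.
\end{equation}
The words flat and curved will refer to the line $L=\ox+\R e$. A flat piece in $Z$ is balanced at $\ox+te$ for small $t>0$ and has the value $\F_*$ there. If there is such a piece, Lemma \ref{one} gives
\begin{equation}\label{line}
\F(x)-\F_*\ge c\,D(x;L)^2\quad\mbox{on bounded sets}.
\end{equation}

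\begin{definition}{\rm The pair $(\ox,e)$ is \emph{tangential} if $\F'(\ox;e)=0$, the set $Z$ contains both flat and curved pieces, and
\begin{equation}\label{sep}
0\notin{\rm co}\,\{\nu_f\mid f\in Z\mbox{ is curved}\}.
\end{equation}
Its \emph{order} is $3$ if $\ox$ is a focus of a flat piece in $Z$, and $4$ otherwise.}
\end{definition}

\begin{lemma}\label{tang} Suppose that no piece is constant, $\F'(\ox;e)=0$, $Z$ contains a curved piece, and {\rm(\ref{sep})} holds. Then $(\ox,e)$ is tangential. If $\alpha$ is its order, then:\\[1ex]
{\rm(1)} $\F(\ox+te+t^2y_0)-\F_*=O(t^\alpha)$ as $t\downarrow0$, for some $y_0\perp e$.\\
{\rm(2)} $\F(\ox+te+y)-\F_*\ge ct^\alpha$ for all small $t>0$ and small $y\perp e$.
\end{lemma}
\pf Put $x_t:=\ox+te+t^2y_0$ with $y_0\perp e$. Since $\|x_t-\ox\|=t+O(t^3)$, every $f\in Z$ satisfies
\[
f(x_t)-\F_*=t^2\Big(\la\nu_f,y_0\ra+\tfrac12\la\nabla^2h_f(\ox)e,e\ra\Big)+O(t^3).
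\]
By (\ref{sep}) and separation in $e^\perp$, we can choose $y_0$ with $\la\nu_f,y_0\ra<0$ for all curved $f\in Z$. After multiplying $y_0$ by a large number, these pieces satisfy $f(x_t)<\F_*$ for small $t>0$. So do the pieces outside $Z$, since they are inactive at $\ox$ or have $f'(\ox;e)<0$. As $\F(x_t)\ge\F_*$, the maximum at $x_t$ is attained by a flat piece in $Z$. In particular, the pair is tangential. For a flat $f\in Z$ we have $f(\ox+te)=\F_*$, and hence
\[
f(x_t)-\F_*\le\sum_j\omega_j\frac{t^4\|y_0\|^2}{2\|\ox+te-z_j\|}.
\]
This is $O(t^3)$, and it is $O(t^4)$ if no focus equals $\ox$. This proves (1).

Let $x=\ox+te+y$. A curved piece in $Z$ gives $\F(x)-\F_*\ge\gamma t^2-C\|y\|$ with $\gamma>0$. So (2) holds if $C\|y\|\le\gamma t^2/2$. Otherwise $\|y\|\ge ct^2$, and (\ref{line}) gives $\F(x)-\F_*\ge ct^4$. If a flat $f\in Z$ has $\kappa_f>0$, then $\nabla h_f(\ox)=-\kappa_fe$, and convexity of $h_f$ gives
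\[
\F(x)-\F_*\ge\kappa_f\big(\sqrt{t^2+\|y\|^2}-t\big)\ge ct^3.
\]
This proves (2). \h

\begin{theorem}\label{growth} The objective of problem {\rm(\ref{gen})} has order $1$, $2$, $3$ or $4$. More precisely:\\[1ex]
{\rm(1)} If there are tangential pairs, its order is the largest of their orders.\\
{\rm(2)} If there are none, its order is $1$ when ${\rm int}\,S\ne\emptyset$ or $0\in{\rm int}\,\partial\F(\ox)$ for some $\ox$, and $2$ otherwise.
\end{theorem}
\pf Suppose first that condition (a) of Proposition \ref{shape} holds at $x_0$. Then ${\rm int}\,S\ne\emptyset$, so (\ref{line}) excludes tangential pairs. We use Robinson's argument \cite{rob}. All nonconstant pieces are at most $\F_*-\eta$ at $x_0$, for some $\eta>0$. If $\F(x)=\F_*+\varepsilon$, convexity shows that $x+\frac{\varepsilon}{\varepsilon+\eta}(x_0-x)\in S$. Hence $D(x;S)\le\varepsilon\|x-x_0\|/\eta$. Since $\F$ is Lipschitz, its order is $1$.

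From now on (a) fails. Then $S$ is a point or a segment, and deleting the constant pieces changes neither $\F$ nor the tangential pairs. Let $\alpha$ be the largest order of a tangential pair, and let $\alpha=2$ if there is none.

We first prove (\ref{low}). By the Fermat rule and the maximum rule, some convex combination $g$ of the pieces has minimum $\F_*$. It is a nonconstant distance sum with $g\le\F$. If $g$ is nowhere balanced, Lemma \ref{one}(3) gives (\ref{low}). Otherwise (\ref{line}) holds for some line $L$, and $S\subset L$. This proves (\ref{low}) for the points whose projection on $L$ lies in $S$. Any other point is $x=\ox+te+y$, where $\ox$ is an endpoint of $S$, the unit vector $e$ points out of $S$ along $L$, $t>0$ and $y\perp e$. Here $D(x;S)^2=t^2+\|y\|^2$. In view of (\ref{line}), it suffices to show that $\F(x)-\F_*\ge ct^\alpha$. Note that if $\F'(\ox;e)=0$, then $Z$ contains a curved piece, because $\ox+te\notin S$.\\[1ex]
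{\bf Case 1:} $\sigma:=\F'(\ox;e)>0$. Then $\F(x)-\F_*\ge\sigma t-C\|y\|$. Either this is at least $\sigma t/2$, or $\|y\|\ge ct$ and (\ref{line}) gives the bound $ct^2$.\\[1ex]
{\bf Case 2:} $\F'(\ox;e)=0$ and (\ref{sep}) fails. By (\ref{nu}), a convex combination $g_1$ of curved pieces in $Z$ attains its minimum $\F_*$ at $\ox$. If $g_1$ is nowhere balanced, Lemma \ref{one}(3) applies. Otherwise $\F(x)-\F_*\ge cD(x;L')^2$ for a line $L'$ on which $g_1$ is flat. This line passes through $\ox$ and differs from $L$. Together with (\ref{line}), we get $\F(x)-\F_*\ge c\|x-\ox\|^2$.\\[1ex]
{\bf Case 3:} $\F'(\ox;e)=0$ and (\ref{sep}) holds. Then Lemma \ref{tang}(2) applies.

\medskip
It remains to identify the exact order. Let $(\ox,e)$ be a tangential pair of order $\alpha$. By (\ref{line}), $S\subset\ox+\R e$, and a curved piece in $Z$ shows that $\ox+te\notin S$ for $t>0$. So $D(x_t;S)\ge t$ on the curve of Lemma \ref{tang}(1), and $\F$ has order $\alpha$.

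Suppose that there is no tangential pair and $S=\{\ox\}$. If $0\in{\rm int}\,\partial\F(\ox)$, then $\F(x)-\F_*\ge c\|x-\ox\|$ and the order is $1$. If not, $\F'(\ox;e)=0$ for some unit vector $e$. Then $\F(\ox+te)-\F_*=O(t^2)$ and the order is $2$.

Finally, suppose that there is no tangential pair and $S$ is a nondegenerate segment. Take a relative interior point $u$ of $S$ that is not a focus. A piece active at $u$ attains its maximum over $S$ at $u$, so it is constant on $S$. By Lemma \ref{one}(2) it is balanced at $u$, and its gradient there is zero. Hence $\F(u+y)-\F_*=O(\|y\|^2)$ for $y$ orthogonal to $S$, and the order is $2$. \h

The Sylvester problem has order at most $2$, since its flat pieces have slope $\pm1$. For problem (\ref{ft}), the tangential pairs can be read from the position of the balls.

\begin{corollary}\label{ftg} For $\ox\in\R^n$ and a unit vector $e$, let $T_0$ index the balls of positive radius that are tangent to $L=\ox+\R e$ at $\ox$. Then $(\ox,e)$ is a tangential pair for $\HH$ if and only if $T_0\ne\emptyset$, $\ox\notin{\rm co}\,\{b_j\mid j\in T_0\}$, and the remaining balls satisfy condition {\rm(2)} of Theorem {\rm\ref{uniq}} on $L$ at $u=\ox+te$ for all small $t>0$. The pair has order $3$ if one of the balls is $\{\ox\}$, and order $4$ otherwise.
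\end{corollary}
\pf Let $T$ be the set of $j\notin T_0$ such that $\ox+te\notin\Theta_j$ for small $t>0$. Consider the indices with $\|\ox-b_j\|=s_j$. The derivative of $\|\cdot-b_j\|$ at $\ox$ in the direction $e$ is zero for those in $T_0$, positive for those in $T$, and negative for the others. By (\ref{act}), the active pieces with the largest derivative are therefore $f_{T\cup T'}$ with $T'\subseteq T_0$. They are curved if $T'\neq\emptyset$.

Thus the largest derivative is zero and is attained by a flat piece exactly when $f_T$ is balanced at $\ox+te$ for small $t>0$. This is the stated condition on the remaining balls, and it implies $\ox\in S$. The vectors in (\ref{sep}) are then $\sum_{j\in T'}w_j(\ox-b_j)/s_j$ with $T'\ne\emptyset$. Their convex hull contains $0$ if and only if $\ox\in{\rm co}\,\{b_j\mid j\in T_0\}$. Finally, $\ox$ is a focus of $f_T$ if and only if some ball equals $\{\ox\}$. \h

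\begin{example}{\rm All four orders occur for three unweighted balls in the plane. Discs with a common interior point give order $1$. The vertices of an equilateral triangle give order $2$. Now let $\Theta_2=\{(2,0)\}$ and $\Theta_3=\B((0,1);1)$. By Corollary \ref{ftg}, the order is $3$ for $\Theta_1=\{(0,0)\}$ and $4$ for $\Theta_1=\{(-2,0)\}$. In both cases the origin is the only solution. So a point that is optimal up to a small $\varepsilon$ always lies within $C\varepsilon^{1/4}$ of $S$, and the exponent $1/4$ cannot be improved.}
\end{example}

\section{Solution Constructions and the Problem of Alhazen}

Call the balls \emph{generic} if the coordinates of their centers and their nonzero radii are algebraically independent over $\mathbb Q(w_1,\ldots,w_m)$. For any fixed weights, including unit weights, almost every configuration is generic. Let $K$ be the field generated by the weights, centers and radii. The \emph{degree} of a point $\ox$ is $[K(\ox):K]$. The point is \emph{constructible} if its coordinates lie in a tower of quadratic extensions of $K$. In the plane this means constructible by ruler and compass.

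Suppose that (\ref{ft}) has a unique solution $\ox$. If one of the balls is $\{\ox\}$, there is nothing to construct, and we exclude this case. We say that $\ox$ has \emph{type} $(p,k)$ if it lies outside exactly $p$ balls and on the boundary of exactly $k$ balls. For $k=0$, it is the classical weighted Fermat-Torricelli point of $p$ centers. We study the case $k\ge1$.

\subsection{The Critical Equations}

In this subsection $p\ge2$, $1\le k<n$ and $d:=n-k$. We denote the centers of the $p$ balls that miss $\ox$ by $a_1,\ldots,a_p$ and their weights by $w_1,\ldots,w_p$. The $k$ spheres through $\ox$ have centers $b_j$ and radii $s_j$, $j=1,\ldots,k$. The case $p=2$, $k=1$, $w_1=w_2$ will be called the \emph{Alhazen case}.

Extend $\la\cdot,\cdot\ra$ bilinearly to $\C^n$ and put $q(x):=\la x,x\ra$. For data $\delta=(a,b,s)\in\C^M$, where $M:=n(p+k)+k$, consider the system
\begin{equation}\label{sys}
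q(x-a_i)=y_i^2\ne0,\qquad q(x-b_j)=s_j^2,\qquad \sum_{i=1}^pw_i\frac{x-a_i}{y_i}+\sum_{j=1}^k\lambda_j\frac{x-b_j}{s_j}=0
\end{equation}
in the unknowns $(x,y,\lambda)$. Let $Q$ be the intersection of the $k$ complex spheres. For $x\in Q$, the Gram matrix of the vectors $x-b_j$ has the entries $\frac12(s_j^2+s_l^2-q(b_j-b_l))$. We call $\delta$ \emph{admissible} if this matrix is nonsingular and all $s_j\ne0$. Then $(x,y)$ determines $\lambda$.

The $x$-components of the solutions are the \emph{critical points}. A solution is \emph{simple} if the Jacobian of (\ref{sys}) in $(x,y,\lambda)$ is invertible. Equivalently, the corresponding branch of $\sum w_iy_i$ has a nondegenerate critical point on $Q$.

The word \emph{general} means outside a proper Zariski closed set. General data are admissible. For such data, subtracting the equations of the spheres shows that
\begin{equation}\label{Q}
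Q=\{x\in\Pi\mid q(x-o)=\rho\},\qquad o\in\Pi,\quad\rho\ne0,
\end{equation}
where $\Pi$ is an affine subspace of dimension $d+1$ on whose direction space $q$ is nondegenerate.

\begin{lemma}\label{irr} Let $W$ be the variety of all $(\delta,x,y,\lambda)$ that satisfy {\rm(\ref{sys})} with $\delta$ admissible, and put $u_i:=(x-a_i)/y_i$.\\[1ex]
{\rm(1)} $W$ is irreducible of dimension $M$, except in the Alhazen case. There it has two components of dimension $M$, one of which is given by $u_1=-u_2$.\\
{\rm(2)} For general $\delta$, all solutions are simple, and each critical point belongs to exactly two solutions, $(x,y,\lambda)$ and $(x,-y,-\lambda)$.
\end{lemma}
\pf Put $v_j:=(x-b_j)/s_j$. Since $a_i=x-y_iu_i$ and $b_j=x-s_jv_j$, we have $W\cong\C^n\times(\C^*)^{p+k}\times V$. Here $V$ consists of the tuples $(u,v)$ such that $q(u_i)=q(v_j)=1$, the Gram matrix of $v$ is nonsingular, and $\sum w_iu_i\in{\rm span}\,v$.

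An element of the connected group $SO_n(\C)$ moves ${\rm span}\,v$ to $\{0\}\times\C^k$. For $k\ge2$, the tuples $v$ with this span form an irreducible set. For $k=1$, we can move $v_1$ to a fixed vector. So it suffices to examine the fiber $V_0$ over such a tuple $v$. Writing $u_i=(\xi_i,\eta_i)\in\C^d\times\C^k$, its equations are
\[
\sum_iw_i\xi_i=0,\qquad \eta_{i1}^2=g_i:=1-q(\xi_i)-\eta_{i2}^2-\cdots-\eta_{ik}^2.
\]
Thus $\dim V_0=p(n-1)-d$. Since $v$ has $k(n-1)$ parameters, $\dim W=M$.

Regard the $g_i$ as polynomials on the linear space of the variables $\xi_i$ and $\eta_{il}$, $l\ge2$, subject to $\sum w_i\xi_i=0$. They are nonconstant and squarefree. If $p\ge3$, any two of them involve independent variables. If $k\ge2$, they are irreducible and not proportional. If $p=2$ and $k=1$, they are $1-q(\xi_1)$ and $1-(w_1/w_2)^2q(\xi_1)$. Outside the Alhazen case they are therefore pairwise coprime, and adjoining their square roots gives a field extension of degree $2^p$. The ring defined by the equations of $V_0$ is free of rank $2^p$ over the polynomial ring, so it embeds in this field. Hence $V_0$ is irreducible.

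In the Alhazen case, $\xi_2=-\xi_1$ and $\eta_2=\pm\eta_1$. Each sign gives a copy of the irreducible quadric $q(u_1)=1$, and the minus sign gives $u_1=-u_2$. This proves (1).

Where $\eta_1\ne0$, the map $u_1\mapsto\xi_1$ is a submersion on the quadric $q(u_1)=1$, so the equations of $W$ have independent differentials. The rest of $W$ has dimension less than $M$ and does not lie over general data. By generic smoothness, a general $\delta$ is a regular value of the projection $W\to\C^M$. This means that its solutions are simple.

If two solutions have the same $x$, then $y_i'=\varepsilon_iy_i$ with $\varepsilon_i=\pm1$. Subtracting their equations gives $\sum_{\varepsilon_i=-1}w_i\xi_i=0$. Unless all signs agree, this defines a proper closed subset of each component of $W$, which again does not lie over general data. \h

We count the critical points with a Chern class, as is usual for algebraic degrees in optimization; compare \cite{nr}. Our equations are far from general, so the necessary transversality has to be checked.

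\begin{proposition}\label{count} For general data, the number of critical points is
\[
N(p,d):=\sum_{i=0}^{d}\binom{p-1}{i}2^{p-i}.
\]
\end{proposition}
\pf Suppose first that $d>p-1$, that is, $n>p+k-1$. The $p+k$ centers are then affinely independent. In the last equation of (\ref{sys}) the total coefficient of $x$ is nonzero, since otherwise the equation would be a nontrivial affine dependence. So $x$ lies in the affine hull of the centers. Real data congruent to general data in $\R^{p+k-1}$ are dense among all real data. Hence the count is the same as for $d=p-1$. Since $N(p,d)=N(p,p-1)$, we may assume $d\le p-1$.

Fix general spheres, and take $o$ in (\ref{Q}) as the origin. On $Q$ we have
\[
q(x-a_i)=\ell_i(x):=\rho+q(a_i)-2\la a_i,x\ra.
\]
A general hyperplane $\gamma-2\la a,x\ra=0$ of $\Pi$ has the form $\ell_i=0$: take $a_i=ta$ with $\rho+t^2q(a)=t\gamma$. So for general $a_i$ these hyperplanes are general. The map $z=(\ell_1,\ldots,\ell_p)$ then embeds $\Pi$ in $\C^p$. The closure $\overline Q$ of the image of $Q$ in $\mathbb P^p$ is a smooth complete intersection of a quadric $G_1=0$ and hyperplanes $G_2=\cdots=G_{p-d}=0$. It is transversal to the hyperplane at infinity $z_0=0$. By Bertini's theorem, it is transversal to every intersection of the hyperplanes $z_0=0,\ldots,z_p=0$.

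Put $\widetilde G_j(y):=G_j(y_0^2,\ldots,y_p^2)$, and let $Y\subset\mathbb P^p$ be the common zero set of these forms. Let $\nabla'$ denote the gradient in $y_1,\ldots,y_p$. We claim that the vectors $\nabla'\widetilde G_j$ are independent at each point of $Y$. Suppose that $\sum\mu_j\nabla'\widetilde G_j=0$. At the point $z_i=y_i^2$, the coefficient of $dz_i$ in $\sum\mu_jdG_j$ vanishes whenever $i\ge1$ and $z_i\ne0$. By Euler's relation, the same holds for $i=0$ if $z_0\neq0$. So $\sum\mu_jdG_j$ is a combination of those $dz_i$ for which $z_i=0$, and transversality gives $\mu=0$.

It follows that $Y$ is smooth of dimension $d$ and degree $4\cdot2^{p-d-1}$. The gradients define an exact sequence of vector bundles on $Y$,
\[
0\longrightarrow\mathcal O(-3)\oplus\mathcal O(-1)^{p-d-1}\longrightarrow\mathcal O^{p}\longrightarrow E\longrightarrow0.
\]
The constant vector $w=(w_1,\ldots,w_p)$ gives a section $\sigma$ of $E$. On the affine part $y_0=1$, the bundle $E$ is the cotangent bundle and $\sigma=d(\sum w_iy_i)$. There is no zero with $y_i=0$, $i\ge1$, because there the $i$th entries of all gradients vanish while $w_i\ne0$. So the affine zeros of $\sigma$ are exactly the solutions of (\ref{sys}). They are simple by Lemma \ref{irr}.

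Next we exclude zeros on $Y_\infty:=Y\cap\{y_0=0\}$. This set, and the spans of the gradients along it, depend only on the linear parts of the $\ell_i$. The union of these spans has dimension at most $(d-1)+(p-d)<p$, so it misses some $w'\in(\C^*)^p$. Replace $a_i$ by $t_i^2a_i$, where $t_i:=w_i'/w_i$. This transforms $Y_\infty$ by $y_i\mapsto t_iy_i$, and the form $\sum w_iy_i$ pulls back to $\sum w_i'y_i$. For the new data, $\sigma$ has no zero on $Y_\infty$. Since $Y_\infty$ is projective, this is a Zariski open condition, so it holds for general data.

By (F1), the number of solutions is $2^{p-d+1}$ times the coefficient of $\zeta^d$ in
\[
\frac1{(1-3\zeta)(1-\zeta)^{p-d-1}}=\sum_{j\ge0}\frac{(2\zeta)^j}{(1-\zeta)^{p-d+j}}.
\]
This coefficient is $\sum_{j=0}^d2^j\binom{p-1}{d-j}$. So there are $2N(p,d)$ solutions, and Lemma \ref{irr}(2) completes the proof. \h

\subsection{Constructions by Square Roots and by Radicals}

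Let $K_0\subset\C$ be the algebraic closure of the field generated by the weights. Suppose that the coordinates of $\delta$ are algebraically independent over $K_0$. The conclusions of Lemma \ref{irr}(2) and Proposition \ref{count} define dense constructible sets over $K_0$, so they hold for $\delta$. A point of $W$ over $\delta$ has transcendence degree $M$, and is therefore a generic point of its component. Consequently,
\begin{equation}\label{conj}
\mbox{solutions in the same component of $W$ are conjugate over }K_0(\delta).
\end{equation}
Let $\Gamma$ be the Galois group over $K_0(\delta)$ of the field generated by all critical points. We first examine the smallest case.

\begin{lemma}\label{plane} Let $n=p=2$ and $k=1$. If $w_1\ne w_2$, then $\Gamma$ is not solvable. If $w_1=w_2$, then $3$ divides $|\Gamma|$.
\end{lemma}
\pf We may normalize the circle to be the unit circle. Indeed, $b_1$ and $s_1$ are independent transcendentals over the field of the points $(a_i-b_1)/s_1$, so $\Gamma$ does not change. Put $z:=x_1+\sqrt{-1}\,x_2$. On the circle,
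\[
q(x-a_i)=(z-\alpha_i)(z^{-1}-\beta_i),
\]
where $\alpha_i,\beta_i=a_{i1}\pm\sqrt{-1}\,a_{i2}$ are algebraically independent. Differentiating $w_1y_1+w_2y_2$ and squaring, we see that the $N(2,1)=6$ critical points are the roots of the sextic
\[
w_1^2(\alpha_1-\beta_1z^2)^2(z-\alpha_2)(1-\beta_2z)-w_2^2(\alpha_2-\beta_2z^2)^2(z-\alpha_1)(1-\beta_1z).
\]
Write $A:=\alpha_1-\beta_1z^2$. For $\alpha_2=0$ the sextic becomes $zR(z)$, where
\[
R=w_1^2A^2(1-\beta_2z)-w_2^2\beta_2^2z^3(z-\alpha_1)(1-\beta_1z)
\]
has degree $5$ in $z$ and $R(0)\ne0$. As a quadratic polynomial in $\beta_2$, it has coefficients without a common factor, and its discriminant is
\[
w_1^2A^2z^2\big[w_1^2A^2+4w_2^2z(z-\alpha_1)(1-\beta_1z)\big].
\]

Let $w_1\ne w_2$. At $\beta_1=0$ the bracket equals $w_1^2\alpha_1^2-4w_2^2\alpha_1z+4w_2^2z^2$, which is not a square. So the discriminant is not a square, and by Gauss's lemma $R$ is irreducible over $K_0(\alpha_1,\beta_1,\beta_2)$. By (F2), $\Gamma$ contains an element of order $5$, hence a $5$-cycle. It is transitive on the six roots by (\ref{conj}), so it is doubly transitive. By (F3) it is not solvable.

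If $w_1=w_2$, then
\[
R=w_1^2\big(A+\beta_2z(z-\alpha_1)\big)\big(A-\beta_2z^2(1-\beta_1z)\big).
\]
Both factors are linear in $\beta_2$ with coprime coefficients, so both are irreducible. The second is cubic in $z$, and (F2) applies. \h

\begin{proposition}\label{gal} Let $p\ge2$ and $1\le k<n$. In the Alhazen case, $3$ divides $|\Gamma|$. In every other case, $\Gamma$ is not solvable.
\end{proposition}
\pf We use the following form of specialization. Let $\delta^0$ be admissible data in a field $K^0\supset K_0$, and consider a Galois stable set of simple solutions for $\delta^0$. Then the Galois group of their $x$-components over $K^0$ is a quotient of a subgroup of $\Gamma$. To see this, take a finite Galois extension $L^0/K^0$ containing these solutions, and indeterminates $\tau=(\tau_1,\ldots,\tau_M)$. By the implicit function theorem, each solution lifts uniquely to a solution in $L^0[[\tau]]$ for the data $\delta^0+\tau$, which are algebraically independent over $K_0$. The group ${\rm Gal}(L^0/K^0)$ acts on coefficients, fixes these data, and permutes the lifts. Its action on the points $x(\tau)$ is thus a quotient of a subgroup of $\Gamma$, and its action on the points $x(0)$ is a further quotient.

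Order the weights so that $w_1$ is the smallest, and put $w':=w_2+\cdots+w_p$. Let $\theta:=2$ if $p=2$, $k\ge2$ and $w_1=w_2$, and let $\theta:=1$ otherwise. Then $\theta w'=w_1$ exactly in the Alhazen case. With $e_1,\ldots,e_n$ the standard basis, choose
\[
b_1=0,\quad s_1=1,\qquad b_j=e_{d+j},\quad s_j=\sqrt2\quad(2\le j\le k).
\]
These spheres are admissible, and $Q$ is the unit sphere of $\C^{d+1}\times\{0\}$. Take $a',a''\in\C^2\times\{0\}$ whose four coordinates are algebraically independent over $K_0$, and put
\[
a_1=a',\qquad a_2=\cdots=a_p=\theta^2a''+he_n,\qquad h^2=(\theta^2-1)(1-\theta^2q(a'')).
\]
On $Q$ we have $q(x-a_i)=\theta^2q(x-a'')$ for $i\ge2$. So one branch of $\sum w_iy_i$ is the restriction to $Q$ of
\[
\varphi(x):=w_1\sqrt{1+q(a')-2\la a',x\ra}+\theta w'\sqrt{1+q(a'')-2\la a'',x\ra}.
\]
This function depends only on $x_1,x_2$. At each of the six critical points of the planar problem with weights $w_1,\theta w'$, we have $\nabla\varphi=\mu x$. Here $\mu\ne0$, since $a'$ and $a''$ are linearly independent. The point is therefore critical on $Q$, and the Hessian there is the direct sum of the nondegenerate planar Hessian and $-\mu I_{d-1}$. So these points come from simple solutions of (\ref{sys}).

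Their Galois group over $K^0:=K_0(a',a'',h)$ has index at most $2$ in the group of Lemma \ref{plane}. Both conclusions of that lemma pass to such a subgroup, and from it to $\Gamma$. \h

\begin{theorem}\label{degree} Suppose that the balls are generic and that problem {\rm(\ref{ft})} has a unique solution $\ox$, of type $(p,k)$ with $k\ge1$. Then $p\ge1$, $k\le n$, and the following hold:\\[1ex]
{\rm(1)} If $p=1$ or $k=n$, then $\ox$ has degree at most $2$ and is constructible.\\
{\rm(2)} If $p=2$, $k=1$, and the two balls that miss $\ox$ have equal weights, then $\ox$ has degree $4$. It can be expressed by radicals but is not constructible.\\
{\rm(3)} In every other case, $\ox$ has degree exactly
\[
\sum_{i=0}^{n-k}\binom{p-1}{i}2^{p-i}
\]
and cannot be expressed by radicals over $K$.
\end{theorem}
\pf No point lies on $n+1$ generic spheres, so $k\le n$. By genericity, the Gram matrix of the $k$ vectors $\ox-b_j$ is nonsingular. If $p=0$, we could therefore move from $\ox$ into the interior of all the balls, contrary to uniqueness. Near $\ox$ on the intersection of the $k$ spheres, $\HH$ differs from $\sum_{i\le p}w_i\|x-a_i\|$ by a constant. By the Lagrange rule, (\ref{sys}) holds with $x=\ox$ and $y_i=\|\ox-a_i\|$.

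Formula (\ref{Q}) remains valid for $k=n$ and for $p=1$, and $\Pi,o,\rho$ are defined over $K$. If $k=n$, then $\Pi$ is a line. If $p=1$ and $k<n$, then $\ox$ lies on the line joining $o$ to the projection of $a_1$ on $\Pi$; these two points differ by genericity. In both cases $\ox$ lies on a line and a sphere defined over $K$. This proves (1).

The remaining centers and radii are algebraically independent over $K_0(\delta)$, so adjoining them affects neither (\ref{conj}) nor $\Gamma$. Also, (\ref{sys}) is defined over $K$. In case (3), the conjugates of $\ox$ over $K$ are thus exactly the critical points, and Propositions \ref{count} and \ref{gal} apply.

In case (2), the component $u_1=-u_2$ gives the two points where the line through $a_1,a_2$ meets the sphere. This line is not tangent to the sphere, by genericity. If the solution at $\ox$ belonged to this component, the segment $[a_1,a_2]$ would cross the sphere at $\ox$, and Theorem \ref{uniq} would contradict uniqueness. So the conjugates of $\ox$ are the other four critical points. Hence $\ox$ has degree $4$ and can be expressed by radicals. If it were constructible, all six critical points would lie in a tower of quadratic extensions, and $|\Gamma|$ would be a power of $2$. This contradicts Proposition \ref{gal}. \h

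Cases (2) and (3) occur on open sets of configurations.

\begin{proposition}\label{occur} Let all weights be $1$, and let $p\ge2$, $1\le k<n$ and $m\ge p+k$. On a nonempty open set of configurations, problem {\rm(\ref{ft})} has a unique solution of type $(p,k)$.
\end{proposition}
\pf Choose unit vectors $u_1,\ldots,u_p$ whose sum $u$ satisfies $0<\|u\|<1$. They are not all parallel. Choose independent unit vectors $v_1,\ldots,v_k$ near $-u/\|u\|$ such that $\sum\lambda_jv_j=-u$ with $0<\lambda_j<1$. Take unit balls centered at $a_i=-2u_i$ and at $b_j=-v_j$, and let any further balls contain $0$ in their interiors.

Then $x=0$ gives a solution of (\ref{sys}). It is simple, since the Hessian of
\[
g(x):=\sum_i\|x-a_i\|+\sum_j\lambda_j\|x-b_j\|
\]
is positive definite there. By the implicit function theorem, the solution persists for nearby data, with the same type, with $0<\lambda_j<1$, and with a positive definite Hessian. It is the unique minimizer of the corresponding function $g$. It also minimizes $\HH-g$, because $\max\{t,0\}\ge\lambda t$ for $0\le\lambda\le1$. So it is the unique minimizer of $\HH$. \h

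\begin{example}{\rm Take unit weights. For three discs, type $(2,1)$ arises in the last step of the procedure in \cite[Section 4.2]{nha}, and it has degree $4$. For four discs, type $(3,1)$ has degree $16$ and cannot be expressed by radicals. For $m\ge4$ discs, type $(m-1,1)$ has degree $m2^{m-2}$. For four balls in $\R^3$, the types $(2,2)$ and $(3,1)$ have degrees $6$ and $18$.}
\end{example}

Theorem \ref{degree} and Proposition \ref{occur}, applied to the types $(2,1)$ and $(3,1)$, give the following consequence.

\begin{corollary} In every dimension $n\ge2$, the unweighted problem {\rm(\ref{ft})} has no general solution by square roots if $m\ge3$, and no general solution by radicals if $m\ge4$.
\end{corollary}

\section{Concluding Remarks}

For any number of weighted Euclidean balls, uniqueness fails only when the balls have a common interior point or when the weights balance along a line. Quadratic growth fails only when balls touch such a line, and even then the order is at most four. These statements hold for every configuration, although the constants in the growth estimates are not uniform. Theorem \ref{degree} concerns generic balls and solutions on at least one boundary sphere. Special configurations may have smaller degree, and we make no new claim about the classical case $k=0$. It would be interesting to know for which other norms the order of growth is bounded independently of the number of balls and of the dimension.

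\end{document}
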